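\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent\emph{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Optimal Efficiency of Local Games is the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the price of anarchy (PoA) that is proved through the dual of a configuration linear program cannot be smaller than the integrality gap of that program. We show that this limit belongs to the games themselves and that it can be attained.

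First, the primal-dual method is complete. In every class of games closed under graph covers, each valid PoA bound has a dual certificate. Second, we consider local mechanisms, in which each resource charges its users from what it observes itself. For every family of resource functions satisfying a boundedness condition, the best PoA of such mechanisms equals the integrality gap. No convexity, monotonicity or symmetry is required. The guarantee holds for coarse correlated and Bayes-Nash equilibria, and improving on it is NP-hard even for a central planner who knows the instance. For congestion games with polynomial latencies of degree $d$, tolls computed from each resource's own current and average past load come arbitrarily close to the optimal ratio, the Bell number $B_{d+1}$. Earlier tolls with this ratio were computed from the whole instance. Finally, with a shared random seed, the best PoA equals the integrality gap for every finite language of maximum constraint satisfaction problems.
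\end{abstract}

\section{Introduction}

The price of anarchy (PoA) \cite{KP} compares the worst equilibrium of a game with an optimal outcome. Two tasks are attached to it. The analyst wants to determine the PoA of a given class of games. The designer wants to choose tolls or sharing rules that make it small. The designer's rules should be \emph{local}: the toll on a road should not require knowing the rest of the network or the routes available to each driver.

For approximation algorithms, the two corresponding tasks often have one answer, the integrality gap of a relaxation. Nguyen \cite{Nguyen} proposed the configuration LP and its dual as a general tool for the analysis of games. That paper observes that the resulting bounds are at least the integrality gap, so that the success of the method appears to depend on finding a strong enough formulation. It closes with the hope that duality will also guide the design of games. This leaves two questions. Can the method prove every true bound? Can a game be designed whose PoA is as small as the integrality gap? We answer both positively in broad settings.

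\subsection{A primal-dual approach to design}

The first answer comes from graph covers. Take many copies of each player and each resource, and reconnect them so that every copy has the same surroundings as the original. An equilibrium survives this operation. The connections can also be chosen so that a given fractional solution becomes integral. Thus a comparison with the LP in one game is a comparison with the true optimum in another.

For the second answer we let the dual variables be chosen inside the game. Each resource has an \emph{operator}, who may be a strategic agent or a learning algorithm run by the resource. The operator posts prices that satisfy the dual constraints of its resource, together with a forecast of how the resource will be used. Prices drive the \emph{marginals} of an equilibrium to an optimal LP solution. This is not enough, because the players may be badly correlated. We therefore add a small second charge, which makes each player pay for the change it causes in the forecast cost. It ensures that every equilibrium is almost as good as the independent rounding of its own marginals.

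The difficulty is that in a coarse correlated equilibrium the forecast can be wrong, and can be correlated with the play. We bound the resulting error by a product of two distances. One factor is absorbed by the reward for accurate forecasts, and the other by the social cost.

\subsection{Overview of Results}

\subsubsection{Completeness of Duality}

\begin{intheorem}
In a class of games closed under covers, the best bound provable by configuration LP duality is the PoA. No local mechanism has a PoA below the integrality gap, whatever messages and payments it uses.
\end{intheorem}

This applies to weighted and unweighted congestion games with any class of latencies. For such classes, no stronger relaxation can give a better PoA bound.

\subsubsection{Congestion Games}

We allow the cost of a resource to be an arbitrary function of what its users do. The \emph{correlation gap} $\kappa$ of a family of such functions is the largest factor lost when the users act independently and not in the best correlated way with the same marginals. Our main result is the following.

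\begin{intheorem}
For every regular family of resource functions, with arbitrary strategy sets, four numbers coincide: the infimum of the PoA over local mechanisms, the integrality gap of the configuration LP, the correlation gap $\kappa$, and the threshold below which approximation is NP-hard.
\end{intheorem}

Regularity is a boundedness condition. It holds for the multiples of any finite set of functions that vanish only when the resource is idle. The mechanism knows neither the players' strategy sets nor their personal costs, and in the Bayesian setting it does not know the prior. For polynomial latencies it takes a simple form that works for any number of players.

\begin{intheorem}
In unweighted congestion games with polynomial latencies of degree $d$, there are non-negative tolls, depending only on a resource's own latency, current load and average past load, under which all no-regret play has long-run average cost at most $(B_{d+1}+\epsilon)\OPT$.
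\end{intheorem}

For $d=1,2,3$ the Bell number $B_{d+1}$ is $2$, $5$, $15$. The best local tolls that use the current load alone give $2.012$, $5.101$, $15.551$ \cite{PCFM}. One running average per resource therefore removes the whole difference between local tolls and polynomial-time central planning.

As usual in the study of tolls, payments are not counted in the social cost. The equilibria of our mechanisms are in general mixed.

\subsubsection{Welfare Maximization}

The four numbers also coincide for welfare objectives. When all players choose from one fixed domain, as in constraint satisfaction, the integrality gap can be smaller than $\kappa$ and larger than the best polynomial-time ratio. It is still the integrality gap that determines the PoA.

\begin{intheorem}
For every finite language of maximum constraint satisfaction problems, the infimum of the PoA over randomized local mechanisms is the integrality gap.
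\end{intheorem}

Covers also show that, with respect to correlated equilibria, the first-price auction is optimal among all anonymous simultaneous item auctions for XOS and for subadditive bidders.

\subsection{Related works}

Dual fitting for the PoA was introduced by Kulkarni and Mirrokni \cite{KM}. Nguyen \cite{Nguyen} used configuration LPs and showed that they capture smoothness \cite{Rough}, and Kashaev \cite{Kashaev} used a semidefinite program. A different use of duality puts the equilibrium conditions into the program \cite{NR,Bilo,CPM}. It determines the exact PoA of generalized congestion games, and the best static rules for them. Completeness was thus known where smoothness is tight. Our argument does not pass through smoothness.

The closest work on design is by Paccagnan and Gairing \cite{PG}, following \cite{CKK,BV}. For unweighted congestion games with non-decreasing semi-convex latencies, they determine the NP-hardness threshold and match it with taxes computed from a relaxation of the entire instance. We remove the need for that knowledge and treat general resource functions. For particular covering problems, games whose PoA matches the best known approximation ratio appear in \cite{Gairing,PVV}, and \cite{PVV} asks how far this extends. Li and Marden \cite{LM} design games with auxiliary states for distributed convex optimization. The PoA of centralized relax-and-round mechanisms is studied in \cite{DKT}.

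Several ingredients are borrowed. The relation between covers and the LP comes from coding theory and graphical models \cite{VK,RT}, and lifting behaviour to a cover goes back to Angluin \cite{Angluin}. The correlation gap is from \cite{ADSY}; for powers of the load it is determined in \cite{MS}. Our price game is a saddle-point game of the kind in which no-regret play is known to converge \cite{EMN}. Our second charge is a martingale increment, as in the transfers of \cite{CLRT}; its Poisson version is the identity behind the taxes of \cite{PG}. The hardness proof follows the partition systems of Feige \cite{Feige98}, as do \cite{BFF,PG}. Rounding schemes that meet the integrality gap come from \cite{RS,DKM}. Yoshida \cite{Yoshida} showed that the same gap governs constant-time algorithms for bounded-degree constraint satisfaction.

\subsection{Organization of Paper}

Section~\ref{sec:local} proves completeness and the lower bound. Section~\ref{sec:cost} constructs the optimal mechanism for costs. Section~\ref{sec:welfare} treats welfare. Each part begins with its model.

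\section{Local Games under the Lens of Duality}\label{sec:local}

\paragraph{Model.}
A \emph{resource function} of arity $r$ is a map $f:D_1\times\dots\times D_r\to\R_{\ge0}$. Each $D_k$ is a finite set of \emph{states}, and the elements of the product are \emph{configurations}. An \emph{instance} $I$ has finitely many players and resources. Player $i$ has a finite strategy set $S_i$ and a personal cost $h_i:S_i\to\R_{\ge0}$. Resource $e$ has a function $f_e$ and one \emph{port} for each of its arguments. Port $k$ is attached to a player $i(e,k)$ and carries a map $\pi_{ek}:S_{i(e,k)}\to D_k$. The ports of one resource are attached to distinct players. A profile $s$ puts $e$ in the configuration $s_e=(\pi_{ek}(s_{i(e,k)}))_k$ and has social cost
\[
C(s)=\sum_i h_i(s_i)+\sum_e f_e(s_e).
\]
The minimum is $\OPT(I)$. In a weighted congestion game, the ports of $e$ are its potential users, the states are $0$ and $1$, and $f_e(a)=w\,\ell_e(w)$ with $w=\sum_k w_{i(e,k)}a_k$.

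A \emph{local game} on $I$ has two kinds of agents: the players, and one operator per resource. An action of player $i$ specifies a strategy in $S_i$ and possibly more. Operators have arbitrary action sets, which are singletons in ordinary games. The \emph{view} of a resource lists the actions of its players and of its operator. An operator's cost is a function of this view. A player's cost is a function of its own action plus, for each of its resources, a function of that resource's view. The social cost remains $C(s)$.

A distribution over action profiles is a \emph{coarse correlated equilibrium} if no agent lowers its expected cost by switching to a fixed action. It is a \emph{correlated equilibrium} if this remains true when the new action may depend on the agent's old one. A \emph{mixed} (\emph{pure}) \emph{Nash equilibrium} is a coarse correlated equilibrium that is a product distribution (a point mass). The results of this section hold for each of the four notions. The PoA of a class is the least $\rho$ such that $\E[C(s)]\le\rho\cdot\OPT$ in all its equilibria.

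\paragraph{Formulation.}
The configuration LP and its dual are as follows. For congestion games this is the program of \cite[Section 3.1]{Nguyen}.
\begin{align*}
\min\ &\sum_{i,s}h_i(s)x_{is}+\sum_{e,a}f_e(a)z_{ea}
& \max\ &\sum_i\alpha_i+\sum_e\beta_e\\
&\sum_s x_{is}=1\quad\forall i,\qquad \sum_a z_{ea}=1\quad\forall e
& &\alpha_i\le h_i(s)+\!\!\sum_{e,k:\,i(e,k)=i}\!\!\gamma_{ek}(\pi_{ek}(s))\quad\forall i,s\\
&\sum_{a:\,a_k=b}z_{ea}=\!\!\sum_{s:\,\pi_{ek}(s)=b}\!\!x_{i(e,k),s}\quad\forall e,k,b
& &\beta_e+\sum_k\gamma_{ek}(a_k)\le f_e(a)\quad\forall e,a\\
&x,z\ge0
\end{align*}
Their common value is $\LP(I)$. The \emph{integrality gap} of a class of instances is the least $\rho$ such that $\OPT(I)\le\rho\cdot\LP(I)$ throughout the class.

\paragraph{Covers.}
An \emph{$n$-cover} of $I$ has players $(i,c)$ and resources $(e,c)$ for $c\in[n]$. For each port $(e,k)$ choose a permutation $\sigma_{ek}$ of $[n]$, and attach port $k$ of $(e,c)$ to the player $(i(e,k),\sigma_{ek}(c))$. All other data are copied. A cover of a local game copies the action sets and cost functions as well.

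Congestion games with latencies in a given class are closed under covers, with or without weights, and so are their singleton versions. Classes defined by a global property, such as symmetry or a fixed number of players, need not be.

\begin{lemma}[cf.\ \cite{VK,RT}]\label{lem:cover}
Every instance $I$ has an $n$-cover $\tilde I$, for some $n$, with $\OPT(\tilde I)\le n\cdot\LP(I)$.
\end{lemma}
\begin{proof}
The feasible region is a rational polytope, so there is a rational optimal solution $(x,z)$. Let $n$ be a common denominator. Label $nx_{is}$ copies of player $i$ by $s$, and $nz_{ea}$ copies of resource $e$ by $a$. Fix a port $(e,k)$ and a state $b$. By the marginal constraint, the number of copies of $e$ with $a_k=b$ equals the number of copies of $i(e,k)$ with $\pi_{ek}(s)=b$. Let $\sigma_{ek}$ match these two sets, for every $b$. When each player plays its label, each resource is in the configuration given by its label. This profile costs $n\cdot\LP(I)$.
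\end{proof}

\begin{lemma}\label{lem:lift}
If a local game has an equilibrium of social cost $K$, then each of its $n$-covers has an equilibrium of the same kind with social cost $nK$.
\end{lemma}
\begin{proof}
For pure, correlated and coarse correlated equilibria, draw a profile from the equilibrium and give every copy the action of its original. A copy of an agent meets exactly one copy of each of that agent's resources, and no other copy of the same agent is present there. Its cost, before and after any deviation, is therefore that of the original. For mixed equilibria, let the copies use the original mixed actions independently. The view of each resource has the same law as before, also under a unilateral deviation. Since costs are sums over resources, the same conclusion follows.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\mathcal G$ be a class of local games closed under covers, and let $\rho\ge1$. The PoA of $\mathcal G$ is at most $\rho$ if and only if, for every equilibrium of every game in $\mathcal G$, some feasible dual solution has objective at least $\E[C(s)]/\rho$.
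\end{theorem}
\begin{proof}
Sufficiency is weak duality. Conversely, take an equilibrium of cost $K$ in a game on $I$, and lift it to the cover of Lemma~\ref{lem:cover}. Then $nK\le\rho\cdot\OPT(\tilde I)\le\rho n\cdot\LP(I)$. By strong duality, an optimal dual solution for $I$ has objective at least $K/\rho$.
\end{proof}

\begin{definition}
A \emph{local mechanism} fixes a set of messages and, for each resource function, an action set for the operator and a charging rule. Each player chooses a strategy, one message for each of its resources, and one message heard by all its resources. Resource $e$ charges its ports and its operator amounts that depend only on $f_e$, on $s_e$, on the messages it hears and on its operator's action. A player's cost is its personal cost plus its charges.
\end{definition}

If a resource imposes a latency, the charge is the latency plus a toll. A \emph{randomized} local mechanism is a distribution over local mechanisms. Its cost on an instance is the expected cost of the worst equilibrium of the mechanism drawn. Throughout, we only admit mechanisms that have an equilibrium of the kind considered on every instance.

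\begin{theorem}\label{thm:lower}
On a class of instances closed under covers, the PoA of every local mechanism, deterministic or randomized, is at least the integrality gap.
\end{theorem}
\begin{proof}
Let the PoA be $\rho$. Fix $I$ and the cover $\tilde I$ of Lemma~\ref{lem:cover}, which does not depend on the mechanism. The game that a local mechanism defines on $\tilde I$ is a cover of the game it defines on $I$. By Lemma~\ref{lem:lift} it has an equilibrium of cost at least $n\cdot\OPT(I)$. Hence $n\cdot\OPT(I)\le\rho\cdot\OPT(\tilde I)\le\rho n\cdot\LP(I)$.
\end{proof}

\paragraph{Remark.}
The proof is unchanged if a resource may also read the strategy sets and personal costs of its players. It also applies to deterministic rules that use the history of a resource, since a no-regret sequence lifts round by round. It does use that the rules have no access to global names of players or resources.

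\section{Congestion Games}\label{sec:cost}

\paragraph{Model.}
Fix a family $\F$ of resource functions, closed under multiplication by positive constants. An instance \emph{over $\F$} has all its $f_e$ in $\F$. Its strategy sets, personal costs and port maps are arbitrary. These instances form a class closed under covers.

We identify a state in $D_k$ with a unit vector of $\R^{D_k}$. Configurations are then the vertices of $X_f=\prod_k\Delta(D_k)$, where $\Delta(D_k)$ is the set of distributions on $D_k$. Define
\[
F(x)=\sum_a f(a)\prod_k x_k(a_k),\qquad
\hat f(x)=\min\bigl\{\E_{a\sim z}[f(a)]: z\text{ has marginals }x\bigr\}.
\]
The multilinear extension $F$ is defined for arbitrary vectors $x_k\in\R^{D_k}$. On $X_f$ it is the expected cost under independent states. The \emph{correlation gap} $\kappa=\kappa(\F)$ is the least number at least $1$ such that $F\le\kappa\hat f$ on $X_f$ for all $f\in\F$. We write $\|f\|=\max_a|f(a)|$. For vectors, $\|\cdot\|$ is the Euclidean norm.

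\subsection{The Integrality Gap}

\begin{theorem}\label{thm:gap}
The integrality gap of the instances over $\F$ is $\kappa$. If $\F$ consists of multiples of rational-valued functions, then approximating $\OPT$ within any factor $1\le\rho<\kappa$ is NP-hard.
\end{theorem}
\begin{proof}
Rounding an LP solution independently gives $\OPT\le\kappa\cdot\LP$. Now let $1\le\rho<\kappa$. There are $f\in\F$, of arity $r$, and a distribution $z$ with marginals $x$ such that $F(x)>\rho\,\E_z[f]$. By continuity we may take $z$ rational.

\paragraph{Gap instance.}
Choose $n$ and maps $u_k:\mathbb Z_n\to D_k$ that send the uniform distribution to $x_k$. Take $r$ players with strategy set $\mathbb Z_n$ and no personal costs. For each $c\in\mathbb Z_n^r$ create a resource with function $f$, whose port $k$ is attached to player $k$ by the map $s\mapsto u_k(s+c_k)$. Every profile costs $n^rF(x)$. Uniform distributions for the players and $z$ for each resource form an LP solution of value $n^r\E_z[f]$. So the gap exceeds $\rho$.

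\paragraph{Hardness.}
We use the hardness of Label Cover \cite{ALMSS,Raz}. For every $\zeta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a bipartite graph $(U,V)$, regular on the side $V$, with a map $\psi_{uv}:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if $\psi_{uv}$ sends the label of $u$ to the label of $v$. One must distinguish inputs where some labelling satisfies all edges from inputs where none satisfies more than a fraction $\zeta$.

Create players $(u,k)\in U\times[r]$ with strategy set $\Sigma$. Choose $v\in V$ uniformly, $r$ independent uniform neighbours $u_1,\dots,u_r$ of $v$, and independent configurations $Z^b\sim z$ for $b\in\Sigma'$. For each of the polynomially many outcomes, create a resource whose function is $f$ times the probability of that outcome. Its port $k$ is attached to $(u_k,k)$ and sends a label $s$ to $Z_k^b$, where $b=\psi_{u_kv}(s)$.

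If all edges can be satisfied, use the satisfying labels. All ports of a resource then have the same $b$, and the cost is $\E_z[f]$. In the other case, fix any profile and two ports $k\ne k'$. They have the same $b$ with probability at most $\zeta$. Indeed, this probability is the expected fraction of satisfied edges when each $u$ is labelled by the strategy of $(u,k)$, and each $v$ by the image of the strategy of $(u',k')$ for a random neighbour $u'$. When the $r$ indices $b$ are distinct, the states are independent with marginals $x$. So every profile costs at least $(1-r^2\zeta)F(x)$, which exceeds $\rho\,\E_z[f]$ for small $\zeta$.
\end{proof}

\subsection{An Optimal Local Mechanism}\label{sec:mechanism}

\begin{definition}
A family $\F$ is \emph{$R$-regular} if every $f\in\F$ has $\sum_k|D_k|\le R$ and has a minimizer $o$ such that $f(a)\ge\|f\|/R$ for all $a\neq o$.
\end{definition}

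In a congestion game, $o$ is the configuration without users. Regularity gives
\begin{equation}\label{eq:regular}
\|f\|\,\|a-o\|^2\le R^2f(a),\qquad \|f\|\,\|x-o\|^2\le R^2\hat f(x)
\end{equation}
for every configuration $a$ and every $x\in X_f$. The first inequality holds because $\|a-o\|^2\le R$, and the second follows by Jensen's inequality. Moreover $\kappa\le1+R^2$. To see this, let $q=\max_k(1-x_k(o_k))$. Under any distribution with marginals $x$, the mean of $f$ lies between $\max\{f(o),q\|f\|/R\}$ and $f(o)+Rq\|f\|$.

\paragraph{Mechanism.}
Fix parameters $\eta,\delta>0$. By LP duality, $\hat f$ is the maximum on $X_f$ of a finite set $\mathcal L_f$ of affine functions $\lambda(x)=\beta+\sum_k\langle\gamma_k,x_k\rangle$. Each of them satisfies the second dual constraint, $\lambda(a)\le f(a)$ for all $a$. The operator of a resource with function $f$ chooses $\lambda\in\mathcal L_f$ and a \emph{forecast} $p\in X_f$. This defines the \emph{tariff}
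\[
T(x)=\lambda(x)+\eta\|f\|\bigl(\|x-o\|^2-\|x-p\|^2\bigr),
\]
which is affine in $x$. In configuration $a$ the operator's cost is $-T(a)$, and port $k$ is charged
\begin{equation}\label{eq:charge}
\bigl\langle\gamma_k+2\eta\|f\|(p_k-o_k),\,a_k\bigr\rangle+\delta\,M_k(a;p),
\end{equation}
where
\[
M_k(a;p)=F(a_1,\dots,a_{k-1},\;a_k-p_k,\;p_{k+1},\dots,p_r).
\]
The first term of (\ref{eq:charge}) is the \emph{price}. It is the part of $T(a)$ that depends on $a_k$. The \emph{increment} $M_k$ is the change in the forecast cost when the state of port $k$ is revealed after those of the earlier ports. The players send no messages. The action sets are compact and the costs are continuous, so a mixed Nash equilibrium exists by Glicksberg's theorem.

\paragraph{Incomplete information.}
We analyze the mechanism in a Bayesian setting, of which full information is the case of one type per player. Each player draws a private type from a finite set, independently of the others. The type determines $h_i$ and a non-empty set of allowed strategies in $S_i$. An \emph{outcome} is a joint distribution of the operators' actions and of the players' maps from types to allowed strategies, independent of the types. An agent's \emph{regret} is the most it gains in expectation by switching to a fixed action or map, or $0$ if it cannot gain. Let $\Reg$ be the sum of all regrets. It vanishes in coarse correlated and in Bayes-Nash equilibria.

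A \emph{plan} $y$ gives each type of each player a distribution over its allowed strategies. Let $h(y)$ be its expected total personal cost, and let $y_e\in X_{f_e}$ list the laws of the states at $e$. Put
\[
\val(y)=h(y)+\sum_e\hat f_e(y_e).
\]
Under full information, $\min_y\val(y)=\LP$. In general $\min_y\val(y)\le\E[\OPT]$: take for $y$ the law of each player's strategy in an optimal profile, conditioned on that player's type.

\begin{theorem}\label{thm:main}
For all $R$ and $\epsilon>0$ there are $\eta,\delta,K>0$ such that, for every $R$-regular family $\F$, every outcome of the mechanism on an instance over $\F$ satisfies
\[
\E[C(s)]\le(\kappa(\F)+\epsilon)\min_y\val(y)+K\cdot\Reg .
\]
Consequently, for mixed, correlated and coarse correlated equilibria, the infimum of the PoA over local mechanisms equals the integrality gap $\kappa(\F)$.
\end{theorem}

We treat prices and increments separately. The next two lemmas allow $f$ and $h$ to take values of either sign, and $o$ to be any fixed configuration. Define
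\[
\phi_e(x)=\hat f_e(x)+\eta\|f_e\|\,\|x-o_e\|^2,\qquad \Phi(y)=h(y)+\sum_e\phi_e(y_e).
\]

\begin{lemma}\label{lem:price}
Let $\bar x$ be the plan induced by an outcome, and let $y$ be any plan. Consider these unilateral deviations: each player follows $y$ with fresh randomness, and each operator $e$ chooses the forecast $\bar x_e$ and a function $\lambda$ with $\lambda(\bar x_e)=\hat f_e(\bar x_e)$. If the increments are left out, the expected gains of these deviations sum to at least
\[
\Phi(\bar x)-\Phi(y)+\eta\sum_e\|f_e\|\,\E\|y_e-p_e\|^2 .
\]
\end{lemma}
\begin{proof}
Tariffs are affine and $\E[s_e]=\bar x_e$. So the deviating operator has expected cost $-\phi_e(\bar x_e)$, and it gains $\phi_e(\bar x_e)-\E[T_e(s_e)]$. The new strategy of a deviating player is independent of all other agents' actions. Hence the players together gain $h(\bar x)-h(y)+\sum_e\E[T_e(s_e)-T_e(y_e)]$. The terms $\E[T_e(s_e)]$ cancel in the sum. Finally, $\lambda\le\hat f_e$ gives $T_e(y_e)\le\phi_e(y_e)-\eta\|f_e\|\,\|y_e-p_e\|^2$.
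\end{proof}

\begin{lemma}\label{lem:increment}
Suppose $\sum_k|D_k|\le R$. For every configuration $a$ and all $y,p\in X_f$,
\[
\sum_k\bigl[M_k(a;p)-M_k((y_k,a_{-k});p)\bigr]\ \ge\ f(a)-F(y)-R\|f\|\,\|a-y\|\,\|y-p\| .
\]
\end{lemma}
\begin{proof}
The increments telescope: $\sum_kM_k(a;p)=f(a)-F(p)$ and $\sum_kM_k(y;p)=F(y)-F(p)$. It remains to compare
\[
M_k((y_k,a_{-k});p)=F(a_{<k},\,y_k-p_k,\,p_{>k})\quad\text{with}\quad M_k(y;p)=F(y_{<k},\,y_k-p_k,\,p_{>k}).
\]
Replace $a_j$ by $y_j$ for one index $j<k$ at a time. Since $|F(u_1,\dots,u_r)|\le\|f\|\prod_j\|u_j\|_1$, the two differ by at most $\|f\|\sum_{j<k}\|a_j-y_j\|_1\|y_k-p_k\|_1$. The sum over $k$ is at most $\|f\|\,\|a-y\|_1\|y-p\|_1$, and $\|\cdot\|_1\le\sqrt R\,\|\cdot\|$.
\end{proof}

\begin{proof}\emph{of Theorem~\ref{thm:main}.}
Take $\eta\le R^{-4}$ and $\delta=\eta^2$. Write $A=\E\sum_ef_e(s_e)$, so that $\E[C(s)]=h(\bar x)+A$.

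\paragraph{Deviations.}
Use the deviations of Lemma~\ref{lem:price}. When the player at port $k$ of $e$ deviates, its new state is independent of the other states and of $p_e$. As $M_k$ is affine in that state, the state may be replaced by its law $y_{ek}$. So Lemma~\ref{lem:increment} bounds the gain from the increments. For the error term we use
\[
\delta R\,\|s_e-y_e\|\,\|y_e-p_e\|\le\eta\|y_e-p_e\|^2+\frac{\delta\eta R^2}{4}\|s_e-y_e\|^2 .
\]
The total gain is at most $\Reg$. Adding the two lemmas, the forecasts cancel, and every plan $y$ satisfies
\begin{equation}\label{eq:key}
\Phi(\bar x)+\delta A\ \le\ \Phi(y)+\delta\sum_eF_e(y_e)+\frac{\delta\eta R^2}{4}\sum_e\|f_e\|\,\E\|s_e-y_e\|^2+\Reg .
\end{equation}

\paragraph{Comparison with independent rounding.}
Take $y=\bar x$. We have $\E\|s_e-\bar x_e\|^2\le\E\|s_e-o_e\|^2$, so (\ref{eq:regular}) and (\ref{eq:key}) give $A\le\sum_eF_e(\bar x_e)+\eta R^4A/4+\Reg/\delta$. Therefore
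\begin{equation}\label{eq:round}
(1-\eta R^4/4)\,\E[C(s)]\le\kappa\,\val(\bar x)+\Reg/\delta .
\end{equation}

\paragraph{Optimality of the marginals.}
Take $y$ minimizing $\val$, and put $V=\val(y)$. By (\ref{eq:regular}), $\Phi(y)\le(1+\eta R^2)V$. Also $\sum_eF_e(y_e)\le\kappa V$. Since $\|s_e-y_e\|^2\le2\|s_e-o_e\|^2+2\|y_e-o_e\|^2$, the third term on the right of (\ref{eq:key}) is at most $\delta(A+V)/2$. Hence
\begin{equation}\label{eq:marginal}
\val(\bar x)\le\Phi(\bar x)\le(1+\eta R^2+\delta\kappa+\delta)V+\Reg .
\end{equation}

\paragraph{Price of Anarchy.}
Combine (\ref{eq:round}) and (\ref{eq:marginal}). As $\kappa\le1+R^2$, the claimed inequality holds once $\eta$ is small in terms of $R$ and $\epsilon$. Theorems~\ref{thm:lower} and~\ref{thm:gap} give the matching lower bound.
\end{proof}

\subsection{Polynomial Congestion Games}

\paragraph{Model.}
Consider unweighted congestion games without personal costs, whose latencies are polynomials of degree at most $d$ with non-negative coefficients. A resource with latency $\ell$ and load $N$ costs $f(N)=N\ell(N)$. In Theorem~\ref{thm:main} the parameters would depend on the number of players. Here we remove this dependence and reduce the operator's action to one number.

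Write $(N)_j=N(N-1)\cdots(N-j+1)$ and $B=B_{d+1}$. The power $N^q$ is a combination of $(N)_1,\dots,(N)_q$ whose coefficients, the Stirling numbers, are non-negative and sum to $B_q$. Hence $f(N)=\sum_{j=1}^{d+1}b_j(N)_j$ with $b_j\ge0$. The convex function $\phi(v)=\sum_jb_jv^j$ satisfies
\begin{equation}\label{eq:bell}
\phi(N)\le B\,f(N)\qquad\text{for all integers }N\ge0 .
\end{equation}

\paragraph{Mechanism.}
The operator chooses $v$ between $0$ and the number of ports. Its cost is $-T_v(N)/\delta$, where $T_v(N)=\phi(v)+\phi'(v)(N-v)$. Each of the $N\ge1$ users suffers the latency and pays the toll
\[
\frac{\phi'(v)}{\delta}+u_v(N)-\ell(N),\qquad\text{where}\quad u_v(N)=\sum_jb_j\sum_{m=0}^{j-1}v^{j-1-m}(N-1)_m .
\]
The terms with $m=j-1$ sum to $\ell(N)$, so the toll is non-negative. For $\ell(N)=N$ it equals $(2v+1)/\delta+v$. A mixed Nash equilibrium exists as before.

\begin{theorem}\label{thm:poly}
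For all $d$ and $\epsilon>0$ there are $\delta,K>0$ such that, for any number of players, every outcome satisfies $\E[C(s)]\le(B_{d+1}+\epsilon)\E[\OPT]+K\cdot\Reg$. No local mechanism has PoA below $B_{d+1}$.

In particular, suppose a fixed game is repeated, each resource sets $v$ to its average past load, and the players have vanishing average regret. Then the average social cost is at most $(B_{d+1}+\epsilon)\OPT+o(1)$.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$ with $\eta B<1$.

\paragraph{One resource.}
Telescoping gives $Nu_v(N)-v\,u_v(N+1)=f(N)-\phi(v)$. Hence, for every real $y\ge0$,
\[
Nu_v(N)-y\,u_v(N+1)=f(N)-\phi(y)-\sum_jb_j(y-v)\sum_{m=1}^{j-1}v^{j-1-m}\bigl((N)_m-y^m\bigr).
\]
In the last sum, the factor multiplying $b_j$ has absolute value at most
\[
G_j=|y-v|\sum_{m=1}^{j-1}v^{j-1-m}(N^m+y^m).
\]
Put $Q_j=y^j-v^j-jv^{j-1}(y-v)\ge0$. We claim that
\[
G_j\le\eta(N^j+y^j)+Q_j/\delta
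\]
for all real $N,y,v\ge0$, once $\delta$ is small in terms of $\eta$ and $d$. For $j=1$ we have $G_1=0$. For $j\ge2$ all terms are homogeneous of degree $j$, so we may assume $N+y+v=1$. The set where $G_j\ge\eta(N^j+y^j)$ is then compact. It contains no point with $y=v$, since there $G_j=0<N^j+y^j$. So $Q_j$ is bounded away from zero on this set, and the claim follows. Since $\sum_jb_jQ_j=\phi(y)-T_v(y)$, the claim and (\ref{eq:bell}) give
\begin{equation}\label{eq:poisson}
Nu_v(N)-y\,u_v(N+1)\ge(1-\eta B)f(N)-(1+\eta)\phi(y)-\frac{\phi(y)-T_v(y)}{\delta}.
\end{equation}

\paragraph{Deviations.}
Let $\bar x_e$ be the expected load of $e$ in the outcome, and $y_e$ its expected load under a plan $y$. Operator $e$ deviates to $\bar x_e$ and gains $(\phi_e(\bar x_e)-\E[T_v(N)])/\delta$. Each player deviates to $y$. A deviating user meets a load of at most $N+1$, and $u_v$ is non-decreasing on the positive integers. So on resource $e$ the players together gain at least
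\[
\E\bigl[(T_v(N)-T_v(y_e))/\delta+Nu_v(N)-y_eu_v(N+1)\bigr].
\]
Add all gains, apply (\ref{eq:poisson}) and multiply by $\delta$:
\[
\sum_e\phi_e(\bar x_e)+\delta(1-\eta B)\,\E[C(s)]\le\bigl(1+\delta(1+\eta)\bigr)\sum_e\phi_e(y_e)+\delta\,\Reg .
\]

\paragraph{Price of Anarchy.}
The plan induced by the outcome gives $(1-\eta B)\E[C(s)]\le(1+\eta)\sum_e\phi_e(\bar x_e)+\Reg$. The plan induced by the optimum has $\sum_e\phi_e(y_e)\le B\,\E[\OPT]$, by Jensen's inequality and (\ref{eq:bell}). It therefore gives $\sum_e\phi_e(\bar x_e)\le(1+2\delta)B\,\E[\OPT]+\delta\,\Reg$. Taking first $\eta$ and then $\delta$ small proves the upper bound.

For the lower bound, let $f(N)=N^{d+1}$ on $r$ ports, each active with probability $1/r$. Activating exactly one port costs $1$. Under independence the cost tends, as $r\to\infty$, to the $(d+1)$-st moment of a Poisson variable of mean $1$, which is $B_{d+1}$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:gap}, whose instances are here unweighted congestion games.

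\paragraph{Repeated play.}
Let $v_1=0$, and let $v_{t+1}$ be the mean of the loads $N_1,\dots,N_t$. This value maximizes $\sum_{\tau\le t}T_v(N_\tau)$ over $v$. By induction, $\sum_{\tau\le t}T_{v_{\tau+1}}(N_\tau)\ge\max_v\sum_{\tau\le t}T_v(N_\tau)$, as in \cite{KV}. We have $|v_{\tau+1}-v_\tau|=O(1/\tau)$, and $T_v(N)$ is Lipschitz in $v$. So the operator's average regret after $t$ rounds is $O(\log t/t)$. Apply the upper bound to the empirical distribution of play.
\end{proof}

\section{Efficiency in Welfare Maximization}\label{sec:welfare}

We now read $h_i$ and $f_e$ as non-negative benefits, and maximize $W(s)=\sum_ih_i(s_i)+\sum_ef_e(s_e)$. A player's cost is its charges minus its personal benefit. The LP is a maximization, and so is the definition of $\hat f$. The PoA, the integrality gap and $\kappa$ are the worst values of $\OPT/\E[W(s)]$, $\LP/\OPT$ and $\hat f/F$, so all are at least $1$. Section~\ref{sec:local} carries over with the inequalities reversed: the cover has optimum at least $n\cdot\LP(I)$, and a lifted equilibrium has welfare at most $n\cdot\OPT(I)$.

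\subsection{Arbitrary Strategy Sets}

\begin{theorem}\label{thm:welfare}
Theorem~\ref{thm:gap} holds for welfare maximization. For every $R$-regular family $\F$ and every $\epsilon>0$, there is a local mechanism in which all coarse correlated and Bayes-Nash equilibria satisfy $\E[\OPT]\le(\kappa(\F)+\epsilon)\E[W(s)]$. No local mechanism has PoA below $\kappa(\F)$.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:gap}, choose $z$ with $\E_z[f]>\rho F(x)$ and use the same two constructions. In the negative case of Label Cover, every profile has welfare at most $F(x)+r^2\zeta\|f\|$. This proves the first statement, and with Theorem~\ref{thm:lower} the last.

Run the mechanism of Section~\ref{sec:mechanism} with the functions $-f_e$, keeping the configurations $o_e$, with $\eta\le R^{-4}$ and $\delta=\eta^2$. Inequality (\ref{eq:key}) used no signs, and (\ref{eq:regular}) still holds for $f_e$. Let $A=\E\sum_ef_e(s_e)$. The choice $y=\bar x$ gives $\sum_eF_e(\bar x_e)\le(1+\eta R^4/4)A$, and so
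\[
\val(\bar x)\le\kappa(1+\eta R^4/4)\,\E[W(s)].
\]
A plan of maximum value $V\ge\E[\OPT]$ gives $-\val(\bar x)-\delta A\le-(1-\eta R^2)V+\delta(A+V)/2$, and so
\[
(1-\eta R^2-\delta)V\le\val(\bar x)+2\delta\,\E[W(s)].
\]
Combine the two and take $\eta$ small.
\end{proof}

\subsection{Constraint Satisfaction Games}

\paragraph{Model.}
A \emph{language} $\Gamma$ is a finite set of non-zero functions $f:D^{r_f}\to\R_{\ge0}$ on a finite domain $D$. In an instance of $\Gamma$, every player has strategy set $D$ and no personal benefit, every port map is the identity, and every $f_e$ is a positive multiple of a member of $\Gamma$. Let $r$ be the largest arity, let $R=r|D|$, and normalize $\|f\|=1$ for $f\in\Gamma$. A uniformly random profile shows that
\begin{equation}\label{eq:total}
\omega:=\sum_e\|f_e\|\le|D|^r\,\OPT .
\end{equation}
In particular the integrality gap $\rho_\Gamma$ is finite. Regularity is not assumed here.

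Independent rounding need not attain $\rho_\Gamma$. It does so after the marginals are transformed by a common random map. The next lemma adapts the argument of \cite{RS,DKM}. For $g:\Delta(D)\to\Delta(D)$ and $x\in X_f$, write $g(x)=(g(x_1),\dots,g(x_{r_f}))$.

\begin{lemma}\label{lem:rounding}
For every $\zeta>0$ there is a distribution over finitely many polynomial maps $g:\Delta(D)\to\Delta(D)$ such that $\E_g[F(g(x))]\ge\hat f(x)/\rho_\Gamma-\zeta$ for all $f\in\Gamma$ and $x\in X_f$.
\end{lemma}
\begin{proof}
Let $n\ge r$, and let $P$ be the set of distributions on $D$ whose entries are multiples of $1/n$. For $\chi:P\times[n]\to D$ and $q\in P$, let $g^0_\chi(q)$ be the law of $\chi(q,c)$ for uniform $c\in[n]$. Consider the finite zero-sum game in which the maximizer picks $\chi$, the minimizer picks $f\in\Gamma$ and $q\in P^{r_f}$, and the payoff is $F(g^0_\chi(q))-\hat f(q)/\rho_\Gamma$.

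Given a mixed strategy $\mu$ of the minimizer, build an instance with player set $P\times[n]$. Draw $(f,q)\sim\mu$ and uniformly random distinct $c_1,\dots,c_{r_f}\in[n]$. For each outcome, attach $f$, weighted by the probability of that outcome, to the players $(q_k,c_k)$. Giving each player its first coordinate as marginal shows $\LP\ge\E_\mu[\hat f(q)]$. So some profile $\chi$ has welfare at least $\E_\mu[\hat f(q)]/\rho_\Gamma$. Making the $c_k$ independent changes this welfare by at most $r^2/n$, and turns it into $\E_\mu[F(g^0_\chi(q))]$. By the minimax theorem, some distribution over $\chi$ guarantees a payoff of at least $-r^2/n$ against every $(f,q)$.

For $x\in\Delta(D)$, put $g_\chi(x)=\E[g^0_\chi(q)]$, where $q$ is the empirical distribution of $n$ independent samples from $x$. This is a polynomial in $x$. For $x\in X_f$, sample the $q_k$ independently. Multilinearity gives $\E_\chi[F(g_\chi(x))]\ge\E[\hat f(q)]/\rho_\Gamma-r^2/n$. Since $\hat f$ is continuous on the compact set $X_f$, we have $\E[\hat f(q)]\to\hat f(x)$ uniformly as $n\to\infty$.
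\end{proof}

\begin{theorem}\label{thm:csp}
For every language $\Gamma$, and for mixed, correlated and coarse correlated equilibria, the infimum of the PoA over randomized local mechanisms equals $\rho_\Gamma$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}.

\paragraph{Mechanism.}
Draw $g$ as in Lemma~\ref{lem:rounding}, and let $L$ be a common Lipschitz constant of the possible maps. Besides its strategy $s_i$, each player sends a non-binding \emph{vote} $s_i'\in D$ to all its resources. We use the construction of Section~\ref{sec:mechanism} for the functions $-f_e$, with any fixed $o_e$ and with two changes. Tariffs and prices are evaluated at the votes $s'_e$. Increments are evaluated at the strategies, with the transformed forecast; that is, they are $M_k(s_e;g(p_e))$. Costs are continuous, so mixed equilibria exist.

\paragraph{Deviations.}
Let $y$ minimize $\Phi(y)=-\val(y)+\eta\sum_e\|f_e\|\,\|y_e-o_e\|^2$. This plan does not depend on $g$, and $\val(y)\ge\LP-\eta R\omega$. Fix $g$ and a coarse correlated equilibrium, and let $\bar x$ be the marginals of its votes. The operators deviate as in Lemma~\ref{lem:price}. Player $i$ deviates to a vote drawn from $y_i$ and a strategy drawn from $g(y_i)$. Apply Lemma~\ref{lem:price} to the votes and Lemma~\ref{lem:increment} to the strategies. Since $\Phi(\bar x)\ge\Phi(y)$ and $\|s_e-g(y_e)\|\le\sqrt R$, we get
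\[
0\ge\sum_e\|f_e\|\,\E\Bigl[\eta\|y_e-p_e\|^2-\delta R^{3/2}L\|y_e-p_e\|\Bigr]+\delta\Bigl(\sum_eF_e(g(y_e))-\E[W(s)]\Bigr).
\]
Minimizing the quadratic in $\|y_e-p_e\|$ gives
\[
\E[W(s)]\ge\sum_eF_e(g(y_e))-\frac{\delta R^3L^2}{4\eta}\,\omega .
\]

\paragraph{Price of Anarchy.}
The right-hand side does not depend on the equilibrium. By Lemma~\ref{lem:rounding}, its mean over $g$ is at least
\[
\frac{\LP}{\rho_\Gamma}-\Bigl(\eta R+\zeta+\frac{\delta R^3L^2}{4\eta}\Bigr)\omega .
\]
Choose $\zeta$ and $\eta$ small, then $\delta$ small, and apply (\ref{eq:total}).
\end{proof}

\paragraph{Remark.}
For Max-Cut the gap is $2$, so no local mechanism improves on the ordinary cut game, although polynomial-time algorithms do. In the other direction, Thapper and \v{Z}ivn\'y \cite{TZ} proved that for every rational-valued language, either this LP is exact on all instances or exact optimization (with repeated variables allowed in a constraint) is NP-hard. So every such language that is not NP-hard has randomized local mechanisms with PoA arbitrarily close to $1$.

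\subsection{Simultaneous Item-Bidding Auctions}

\paragraph{Model.}
An \emph{anonymous format} sells one item. It receives messages from an arbitrary set, and chooses at most one winner and non-negative payments, possibly at random, treating the bidders symmetrically. A bidder may stay out, in which case it wins nothing, pays nothing and has no influence. The format is run independently on every item. Bidders have quasi-linear utilities and monotone valuations from a class that is closed under renaming items and adding worthless ones. Here $\LP$ is the maximum of $\sum_{i,S}v_i(S)x_{iS}$ over distributions $x_i$ on bundles with $\sum_i\sum_{S\ni j}x_{iS}\le1$ for every item $j$.

The first-price format has PoA at most $e/(e-1)$ for XOS bidders \cite{ST} and at most $2$ for subadditive bidders \cite{FFGL}. Lower bounds are known for mixed equilibria of bid-dependent formats \cite{CKST}, and for approximate equilibria of mechanisms with a bounded number of actions \cite{Barriers}. Covers give a bound for exact correlated equilibria with arbitrary messages and payment rules.

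\begin{theorem}
For every anonymous format, the PoA of correlated equilibria equals the supremum of $\LP/\E[W]$ over all instances and correlated equilibria. If such equilibria always exist, it is at least $e/(e-1)$ for XOS bidders and at least $2$ for subadditive bidders.
\end{theorem}
\begin{proof}
As $\OPT\le\LP$, the PoA is at most this supremum. Conversely, take a rational optimal solution $x$ with denominator $n$. Make $n$ copies of each bidder and each item, and label $nx_{iS}$ copies of bidder $i$ by $S$. At most $n$ labels contain a given item $j$. So we can match the copies of each bidder bijectively to the copies of $j$ in such a way that all bidder copies whose label contains $j$ receive distinct copies of $j$. Each bidder copy values its matched items as the original does, and all other items are worthless to it. The new optimum is at least $n\cdot\LP$.

Draw a profile from a correlated equilibrium of the original instance. Let each copy send its original's messages to its matched items and stay out elsewhere. Every item then sees the original messages, and bidding on worthless items cannot help. This is a correlated equilibrium with $n$ times the original welfare, which proves the first statement.

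In particular the PoA is at least $\LP/\OPT$ on any instance that has an equilibrium. We use the standard gap instances (see \cite{Feige09}). There are $m$ bidders, the items are $[m]^m$, and bidder $i$ has the $m$ \emph{slabs} $\{j:j_i=c\}$. The LP may give each slab weight $1/m$. If $v_i(S)$ is the largest fraction of a slab of $i$ contained in $S$, then $v_i$ is XOS, $\LP=m$ and $\OPT=m(1-(1-1/m)^m)$. If $v_i(S)$ is $2$ when $S$ contains a slab of $i$ and $1$ for other non-empty $S$, then $v_i$ is subadditive and $\LP=2m$. In this case $\OPT\le m+1$, because slabs of different bidders intersect. Let $m\to\infty$.
\end{proof}

\section{Conclusion}

For games closed under covers, the dual of the configuration LP certifies every valid bound on the price of anarchy. For regular resource families and for constraint languages, the integrality gap of the same program is the best efficiency that local incentives can guarantee.

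Some cases remain open. We have not determined the optimum when strategy sets have a prescribed structure, such as singletons, where Theorem~\ref{thm:lower} gives only a lower bound. The same is true of auctions with submodular bidders. It would also be useful to know for which unbounded families, beyond polynomial latencies, one choice of parameters works for all instances.

\end{document}
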